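# ON THE RUN LENGTH OF GENERATIVE ENERGY-BASED MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative energy-based model (GEBM) replaces a Gibbs distribution by the law of $L$ Langevin steps started from noise. We determine how large $L$ must be, for local energies on an arbitrary graph of bounded degree. Let $K(\varepsilon)$ be the smallest size of the pieces into which the graph can be cut by deleting $\varepsilon$ edges per vertex. With $L=e^{O(K)}$, short-run training learns both the energy and the generator to a prescribed accuracy per site, at every temperature. Conversely, once $K$ exceeds a constant, the graph carries a well-specified one-parameter model on which every run of length at most $e^{K}$ fails. This lower bound covers all stable step-size schedules, noiseless descent, underdamped dynamics and persistent chains. In particular, the run length can be taken independent of the dimension if and only if the graphs are hyperfinite. We also bound the model error of a GEBM, and show that a convolutional GEBM learns any smoothed finite-range generator from a single large image.

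*2020 Mathematics Subject Classification.* 62M40, 60J22, 82C20.

*Key words and phrases.* Energy-based models, short-run MCMC, graphical models, hyperfinite graphs, metastability.

## 1. Introduction

Likelihood inference for an energy-based model (EBM) requires samples from the model, and the Markov chains that supply them can take exponential time to mix. Nijkamp et al. (2019) observed that a fixed, small number of Langevin steps from noise is enough to train a good image generator. Atchadé et al. (2023) treated the law of such a chain as a statistical model, the generative EBM, and proposed it as a general substitute for EBMs and graphical models. Their convergence theorem assumes a constant neural tangent kernel, and a positivity condition along the training path that is hard to verify. Their risk bound contains a model error, which they left open. Behind both points lies one question: for which models is a short run enough, and how short can it be?

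Existing results address parts of this question. Agoritsas et al. (2023) show that fixed points of short-run training reproduce the data statistics, and work out solvable examples. De Bortoli et al. (2021) prove convergence of Langevin-based training for texture models, using ergodicity of the chain. Balasubramanian et al. (2022) and Liu et al. (2024) show that a chain reaches a form of local stationarity long before it mixes. On the negative side, worst-case hardness is known for estimation from sufficient statistics (Bresler et al. (2014); Montanari (2015)) and for learning to sample (Risteski and Vuong (2026)). These works do not identify the run length needed on a given graph.

### 1.1. Main contributions.

For a graph $\Gamma$ with $p$ vertices, define the *fragmentation number*

$$K_\Gamma(\varepsilon)\stackrel{\rm def}{=}\min\{K\ge1:\ \text{one can delete at most }\varepsilon p\text{ edges so that all components have at most }K\text{ vertices}\}.$$

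Our main result is that, on every graph of bounded degree, the worst-case run length is exponential in this number. Theorem 1 gives the upper bound for the short-run training algorithm, with no mixing or positivity assumption. Theorem 3 gives the lower bound, for a class of unrolled samplers that includes the underdamped dynamics suggested by Atchadé et al. (2023). Together they classify families of graphs at every scale (Corollary 4):

| Run length that suffices for every local model and fixed accuracy | Equivalent condition, for every $\varepsilon>0$ |
|---|---|
| independent of $p$ | $K_\Gamma(\varepsilon)=O(1)$ |
| polynomial in $p$ | $K_\Gamma(\varepsilon)=O(\log p)$ |
| $\exp(O(f(p)))$ | $K_\Gamma(\varepsilon)=O(f(p))$ |

Families in the first row are called fragmentable or hyperfinite (Edwards and McDiarmid (1994); Elek (2007)). They include lattices and planar graphs of bounded degree.

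We also settle the behavior of the model error for local energies. At the run length of Theorem 1 it is small, and it is exactly zero under an interiority condition (Proposition 2). Outside hyperfinite families, no GEBM of bounded range and depth can make it small, however many parameters it has (Proposition 5). Finally, we prove a Wasserstein guarantee for image data that need not come from any EBM in the model (Theorem 6).

Section 2 sets up the model and Section 3 states the two bounds. Sections 4 and 5 apply them to graphical models and to images. Section 6 discusses their scope, and the proofs are in Section 7.

## 2. Local energy-based models

Let $\Gamma=(V,E)$ have $p$ vertices and degrees at most $\Delta$, where $\Delta\ge2$. Let $\nu=\mathbf N(0,I_p)$ on $\mathbb R^V$. We write $Q(f)=\int f\,\mathrm dQ$, and $\mathsf{KL}$ for relative entropy. The energy and the EBM are

$$\mathcal E_\theta(x)=\tfrac12\|x\|_2^2+\Phi_\theta(x),\qquad \Phi_\theta=\sum_{v\in V}\Phi_{\theta,v},\qquad p_\theta(\mathrm dx)=Z_\theta^{-1}e^{-\Phi_\theta(x)}\nu(\mathrm dx).$$

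Put $G_\theta=\nabla_\theta\Phi_\theta$ and $\bar G=\sup_{\theta,x}\|G_\theta(x)\|_2$.

**H 1.** *The parameter space $\Theta\subset\mathbb R^d$ is compact and convex. Each $\Phi_{\theta,v}(x)$ is smooth in $(\theta,x)$ and involves only the coordinates within distance $r$ of $v$. It is bounded by $M$ in absolute value, as are its first and second partial derivatives in $x$. Moreover, $\operatorname{diam}(\Theta)\,\bar G\le Mp$.*

The constant $M$ is arbitrary, so low temperatures and phase transitions are allowed. The last condition covers shared weights, where $\operatorname{diam}\Theta=O(1)$ and $\bar G=O(p)$. It also covers one parameter per vertex or edge, where both quantities are $O(\sqrt p)$.

We measure the nonlinearity of the parametrization by

$$\eta\stackrel{\rm def}{=}\frac1p\sup_{\theta,u\in\Theta}\sup_x\left|\Phi_u(x)-\Phi_\theta(x)-\langle G_\theta(x),u-\theta\rangle\right|.\tag{1}$$

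For exponential families $\eta=0$. For a wide convolutional network it is small. Take $\Phi_{\theta,v}=m^{-1/2}\sum_{i\le m}\pm\tanh\langle\theta_i,z_v\rangle$, where $z_v$ lists $1$ and the values $\tanh x_w$ on a patch around $v$. Let $\Theta$ be a ball of fixed radius around bounded initial weights at which the units cancel in pairs. By Cauchy–Schwarz, H1 holds uniformly in the width $m$. The Hessian of $\Phi_{\theta,v}$ in $\theta$ is block diagonal with norm $O(m^{-1/2})$, so $\eta=O(m^{-1/2})$.

The GEBM $\pi_\theta$ is the law of $X_L$, where $X_0\sim\nu$ and

$$X_j=X_{j-1}-\rho_j\nabla_x\mathcal E_\theta(X_{j-1})+\sigma_j\zeta_j,\qquad \zeta_j\stackrel{i.i.d.}{\sim}\nu,\quad j=1,\dots,L.\tag{2}$$

Let $P_n$ be the empirical measure of $n$ independent observations from a distribution $P_\star$. We study the algorithm of Nijkamp et al. (2019), with a projection on $\Theta$.

**Algorithm 1.** Fix $\theta^{(0)}\in\Theta$, a step size $\gamma$ and a batch size $B\ge1$. For $k=1,\dots,T$:

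1. Draw $X_1^+,\dots,X_B^+$ from $P_n$ and $X_1^-,\dots,X_B^-$ from $\pi_{\theta^{(k-1)}}$. Set
$$\hat g_k=\frac1B\sum_{i=1}^B\left[G_{\theta^{(k-1)}}(X_i^+)-G_{\theta^{(k-1)}}(X_i^-)\right].$$
2. Let $\theta^{(k)}$ be the Euclidean projection of $\theta^{(k-1)}-\gamma\hat g_k$ on $\Theta$.

Return $\hat\theta$, drawn uniformly from $\theta^{(0)},\dots,\theta^{(T-1)}$.

The population negative log-likelihood is $\ell(\theta)=P_\star(\Phi_\theta)+\log Z_\theta$. It differs from $\mathsf{KL}(P_\star|p_\theta)$ by a constant when the latter is finite. With $G_0=G_{\theta^{(0)}}$, the maximum mean discrepancy of the neural tangent kernel is

$$\mathsf d_0(P,Q)=\|P(G_0)-Q(G_0)\|_2.$$

The *model error* of Atchadé et al. (2023) is $\min_\theta\mathsf d_0(\pi_\theta,P_\star)$. We also use the Wasserstein distance per site,

$$\mathsf W(P,Q)\stackrel{\rm def}{=}\inf_{X\sim P,\ X'\sim Q}\ \frac1p\sum_{v\in V}\mathbb E\min(|X_v-X'_v|,1).$$

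## 3. The run length of generative EBMs

### 3.1. A sufficient run length.

Let $s_n=p^{-1}\operatorname{diam}(\Theta)\,\mathbb E\,\mathsf d_0(P_n,P_\star)$. Under H1, $s_n\le M/\sqrt n$.

**Theorem 1.** *Assume H1. Take $\rho_j=L^{-1/2}$, $\sigma_j^2=2\rho_j$ and $\gamma=\operatorname{diam}(\Theta)/(2\bar G\sqrt T)$. There is a constant $C$, depending only on $(\Delta,r,M)$, with the following property. For $\varepsilon>0$, set*

$$\delta\stackrel{\rm def}{=}C\left(\varepsilon+\frac{e^{CK_\Gamma(\varepsilon)}}{\sqrt L}+\eta\right).\tag{3}$$

*Then, for every $P_\star$ and every $u\in\Theta$,*

$$\frac1p\,\mathbb E\left[\ell(\hat\theta)-\ell(u)+\mathsf{KL}(\pi_{\hat\theta}|p_u)\right]\le\delta+\frac{2M}{\sqrt T}+s_n.\tag{4}$$

*Proof.* See Section 7.1. □

If $P_\star=p_u$, the bracket in (4) equals $\mathsf{KL}(P_\star|p_{\hat\theta})+\mathsf{KL}(\pi_{\hat\theta}|P_\star)$. Thus the learned energy and the learned generator are both accurate. The next result bounds the model error.

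**Proposition 2.** *In the setting of Theorem 1, there is $\theta^\circ\in\Theta$ such that, whenever $u$ and $u-w$ belong to $\Theta$,*

$$\langle w,P_\star(G_0)-\pi_{\theta^\circ}(G_0)\rangle\le\ell(u)-\min_\Theta\ell+p\delta.\tag{5}$$

*If $\ell>\min_\Theta\ell+p\delta$ on the boundary of $\Theta$, then $\mathsf d_0(\pi_{\theta^\circ},P_\star)=0$.*

*Proof.* See Section 7.2. □

For example, if $\Theta$ contains a ball of radius $R$ around a minimizer of $\ell$, the model error per site is at most $\delta/R$. The EBM need not be well specified.

### 3.2. A necessary run length.

One may hope to shorten the run by unrolling a better algorithm. We therefore allow any sampler of the following form.

**H 2.** *For $0\le j\le L$,*

$$X_j=U_j-\sum_{i<j}\alpha_{ji}\nabla_x\Phi_{\theta_i}(X_i).\tag{6}$$

*The scalars $\alpha_{ji}$ satisfy $\sum_i|\alpha_{ji}|\le A$. For each $j$, the coordinates of $U_j$ are independent centered Gaussians of variance at most $A$. The $\theta_i$ are arbitrary random elements of $\Theta$.*

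No independence across $j$ is required. The recursion (2) satisfies H2 with $A=2$ whenever $0<\rho_j\le1$ and $0\le\sigma_j^2\le2\rho_j$. Indeed, the weights $\alpha_{ji}=\rho_{i+1}\prod_{l=i+2}^j(1-\rho_l)$ sum to at most one, and the variance bound is preserved because $2(1-\rho)^2+2\rho\le2$.

Underdamped Langevin dynamics from a standard Gaussian start also satisfies H2, if $\nabla_x\Phi$ is held fixed during each step and the linear part is integrated exactly. There $A$ depends only on the friction, since the impulse response of a damped oscillator is integrable. The freedom in $\theta_i$ covers annealing. It also covers persistent chains started from noise, with $L$ counting all steps since the start.

**Theorem 3.** *Fix $\Delta\ge2$, $\varepsilon\in(0,1)$ and $A\ge1$. There are constants $r,M,K_0$, depending only on these numbers, with the following property. Every graph $\Gamma$ with degrees at most $\Delta$ and $K_\Gamma(\varepsilon)\ge K_0$ carries a one-parameter exponential family that satisfies H1, and an interior parameter $\theta_\star$, such that for $P_\star=p_{\theta_\star}$,*

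$$\min\left\{\frac{\mathsf{KL}(\pi|P_\star)}p,\ \frac{\mathsf d_0(\pi,P_\star)}p,\ \mathsf W(\pi,P_\star)\right\}\ge\frac{\varepsilon}{4\Delta}$$

*whenever $\pi$ is the law of $X_L$ for a sampler satisfying H2 with $L\le e^{K_\Gamma(\varepsilon)}$.*

*Proof.* See Section 7.3. □

The bound holds at every parameter value, so more data or a different training rule cannot help.

A conductance argument does not give this result, for two reasons. The samplers in H2 need not be reversible, or even Markov. Also, $K_\Gamma(\varepsilon)$ may be far smaller than $\log p$. A rare fluctuation then occurs somewhere at once, and it may spread at an exponential rate. We handle the first difficulty with a deterministic invariant, and the second by comparing fragmentation at levels $\varepsilon$ and $\varepsilon/2$.

## 4. An illustration with graphical models

Let $\mathcal G$ be a family of graphs with degrees at most $\Delta$, and let $f\ge1$. We say that *runs of length $e^{O(f)}$ suffice on $\mathcal G$* if the following holds for all $r,M$ and $\tau>0$. There is a constant $C'$ such that each $\Gamma\in\mathcal G$ admits a run length $L\le e^{C'f(p)}$ for which Algorithm 1, tuned as in Theorem 1 and with $n,T\ge C'$, achieves

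$$\mathbb E\left[\mathsf{KL}(P_\star|p_{\hat\theta})+\mathsf{KL}(\pi_{\hat\theta}|P_\star)\right]\le\tau p$$

on every well-specified exponential family satisfying H1.

**Corollary 4.** *Runs of length $e^{O(f)}$ suffice on $\mathcal G$ if and only if $\sup_{\Gamma\in\mathcal G}K_\Gamma(\varepsilon)/f(p)<\infty$ for every $\varepsilon>0$. The condition remains necessary if any sampler satisfying H2 with a fixed $A$ is allowed.*

*Proof.* For sufficiency, use Theorem 1 with $C\varepsilon=\tau/4$ and $L=\lceil(4C/\tau)^2e^{2CK_\Gamma(\varepsilon)}\rceil$. Conversely, suppose the supremum is infinite for some $\varepsilon$, which we may decrease so that $\varepsilon<1$. Take $r,M$ from Theorem 3 and $\tau<\varepsilon/(4\Delta)$. For any $C'$, some graph has $K_\Gamma(\varepsilon)\ge\max(K_0,C'f(p))$, and Theorem 3 applies to it. □

On a $k$-dimensional grid, $K_\Gamma(\varepsilon)=O(\varepsilon^{-k})$. On bounded-degree graphs that are planar or exclude a fixed minor, $K_\Gamma(\varepsilon)=O(\varepsilon^{-2})$ (Lipton and Tarjan (1980); Alon et al. (1990)). A constant run length therefore suffices for these models of spatial statistics, at any temperature. On expanders, $K_\Gamma(\varepsilon)\ge p/2$ for small $\varepsilon$, and the run length is $e^{\Theta(p)}$. Disjoint unions of expanders give the intermediate growth rates.

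Theorem 3 keeps the generator inside the given model. The next result allows any local generator. Fix a smooth odd function $t:\mathbb R\to[-1,1]$ equal to $1$ on $[1,\infty)$, and consider the Ising-type model

$$\Phi_\theta(x)=-\sum_{v\in V}\theta_v\,t(x_v)-\sum_{uv\in E}\theta_{uv}\,t(x_u)t(x_v).\tag{7}$$

Call a distribution *$\kappa$-local* if it is the law of a function of finitely many independent inputs, each of which affects at most $\kappa$ coordinates. Any GEBM with range $r$ and run length $L$ is $\Delta^{2rL+1}$-local, whatever its parameters and step sizes.

**Proposition 5.** *For $\Delta\ge2$ and $\varepsilon\in(0,1)$ there are $\beta,c>0$ with the following property. If $K_\Gamma(\varepsilon)\ge2$, the model (7) has a member $P_\star$, with all parameters in $\{0,\beta\}$, such that*

$$\|\pi(G_0)-P_\star(G_0)\|_1\ge cp$$

*for every $\kappa$-local $\pi$ with $\kappa<K_\Gamma(\varepsilon)$.*

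*Proof.* See Section 7.4. □

In contrast, let $\Theta$ be the box of half-width one around the true parameter. Then (5) gives $\|\pi_{\theta^\circ}(G_0)-P_\star(G_0)\|_1\le p\delta$. So GEBMs of bounded range and depth can match the moments of all models (7) with bounded parameters, to any accuracy per site, exactly when the graphs are hyperfinite.

## 5. Illustration with density estimation for images

Let $\Gamma$ be the torus $(\mathbb Z/N\mathbb Z)^2$, with $N$ a power of two and $p=N^2$. The data come from a translation-invariant generator of finite range, followed by pixel noise.

**H 3.** *There are i.i.d. variables $\xi_v$ and labels $Y_v=F((\xi_{v+w})_{\|w\|_\infty\le r_0})$, where $F$ takes finitely many values. Given $\xi$, the pixels are independent. Pixel $v$ has density $\exp\psi(Y_v,\tanh x)$ with respect to $\mathbf N(0,1)$, where each $\psi(y,\cdot)$ is continuous on $[-1,1]$. The law of $\xi_v$, $F$ and $\psi$ do not depend on $N$.*

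By quantizing the output, one sees that these laws approximate in $\mathsf W$ every translation-invariant finite-range generator. This includes every convolutional GEBM.

For $\Lambda=\{0,\dots,h-1\}^2$, let $g_1,g_2,\dots$ be smooth functions whose span is dense in $C([-1,1]^\Lambda)$. Monomials will do, as will sigmoidal units with a dense set of weights. We fit

$$\Phi_\theta(x)=\sum_{v\in V}\sum_{i=1}^d\theta_i\,g_i(\tanh x_{v+\Lambda}),\qquad\|\theta\|_2\le R.$$

**Theorem 6.** *Assume H3 and let $\tau>0$. There are $h,d,R,L,T$, independent of $N$, such that Algorithm 1 trained on a single image satisfies $\mathbb E\,\mathsf W(\pi_{\hat\theta},P_\star)\le\tau$ for all large $N$.*

*Proof.* See Section 7.5. □

Training and sampling thus take time linear in the number of pixels. The conclusion concerns the whole image, and not only the statistics seen by the kernel. Related consistency results for other procedures are due to Ornstein and Weiss (1990) for stationary processes, and to Levina and Bickel (2006) for texture resampling.

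## 6. Further discussion

The fragmentation number determines when an EBM can be replaced by a GEBM, and at what depth. The characterization concerns a fixed accuracy per site, in the worst case over local energies. The two bounds evaluate $K_\Gamma$ at different fixed levels, and we have not optimized how their constants depend on the accuracy.

The upper bound uses Langevin noise and a random checkpoint. For networks, it is informative when $\eta$ is small. H1 requires bounded interactions, which excludes Gaussian graphical models. Finally, when the generator may use a larger model than the data, Proposition 5 forces only a depth of order $\log K_\Gamma(\varepsilon)$. We do not know the optimal depth in that setting.

## 7. Proofs

Throughout, $D=\Delta^{r+1}$ bounds the size of a ball of radius $r$.

### 7.1. Proof of Theorem 1.

Here $C$ depends only on $(\Delta,r,M)$ and may change from line to line. Put $K=K_\Gamma(\varepsilon)$. The first lemma is a quantitative form of the free energy argument of Holley (1971).

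**Lemma 7.** *For all $\theta\in\Theta$, $\ \mathsf{KL}(\pi_\theta|p_\theta)\le Cp\,(\varepsilon+e^{CK}L^{-1/2})$.*

*Proof.* Let $\mathsf I(Q|P)=Q(\|\nabla\log(\mathrm dQ/\mathrm dP)\|_2^2)$. We first show that, with $\lambda=e^{2MDK}$,

$$\mathsf{KL}(Q|p_\theta)\le\tfrac\lambda2\,\mathsf I(Q|p_\theta)+C\varepsilon p.\tag{8}$$

Delete at most $\varepsilon p$ edges so that all components $\Lambda$ have size at most $K$. Call $v$ *exposed* if its ball of radius $r$ meets two components. That ball contains a deleted edge, so at most $D\varepsilon p$ vertices are exposed.

Let $q_\Lambda$ have density proportional to $\exp(-\sum\Phi_{\theta,v})$ with respect to the standard Gaussian on $\mathbb R^\Lambda$, where the sum is over unexposed $v\in\Lambda$. Let $q=\bigotimes_\Lambda q_\Lambda$. Then $|\log(\mathrm dp_\theta/\mathrm dq)|\le2MD\varepsilon p$.

Write $Q_\Lambda^x$ and $p_\Lambda^x$ for the conditional laws on $\Lambda$ given $x_{V\setminus\Lambda}$, under $Q$ and $p_\theta$. Let $e_\Lambda$ count the exposed vertices whose ball meets $\Lambda$. Then $|\log(\mathrm dp_\Lambda^x/\mathrm dq_\Lambda)|\le2Me_\Lambda$ and $\sum_\Lambda e_\Lambda\le D^2\varepsilon p$. Subadditivity of entropy for the product measure $q$ (Boucheron et al. (2013), Chapter 4) gives

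$$\mathsf{KL}(Q|q)\le\sum_\Lambda\int\mathsf{KL}(Q_\Lambda^x|q_\Lambda)\,Q(\mathrm dx)\le\sum_\Lambda\int\mathsf{KL}(Q_\Lambda^x|p_\Lambda^x)\,Q(\mathrm dx)+C\varepsilon p.$$

The log-density of $p_\Lambda^x$ relative to the Gaussian has oscillation at most $2MDK$. The Gaussian log-Sobolev inequality (Gross (1975)) and the perturbation lemma of Holley and Stroock (1987) give $\mathsf{KL}(\cdot|p_\Lambda^x)\le\frac\lambda2\mathsf I(\cdot|p_\Lambda^x)$. The averaged conditional Fisher informations sum to $\mathsf I(Q|p_\theta)$. This proves (8).

Now let $\rho=L^{-1/2}$. Interpolate (2) by a diffusion $\bar X_t$, with $\bar X_{j\rho}=X_j$, whose drift is frozen during each step. Let $Q_t$ be its law. Since $\nabla\mathcal E_\theta$ is Lipschitz, the interpolation inequality of Vempala and Wibisono (2019), in the form used by Balasubramanian et al. (2022), gives for $j\rho<t<(j+1)\rho$

$$\frac{\mathrm d}{\mathrm dt}\mathsf{KL}(Q_t|p_\theta)\le-\frac34\mathsf I(Q_t|p_\theta)+\mathbb E\|\nabla\mathcal E_\theta(\bar X_t)-\nabla\mathcal E_\theta(X_j)\|_2^2.$$

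The Lipschitz constant is at most $1+MD^2$. By (6), each coordinate of $X_j$ is a centered Gaussian of variance at most $2$ plus a term bounded by $MD$. Hence $\mathbb E\|\bar X_t-X_j\|_2^2\le C\rho p$, and the last term above is at most $C\rho p$.

We have $\mathsf{KL}(\nu|p_\theta)\le2Mp$. By (8) and Gronwall's lemma on $[0,\sqrt L]$,

$$\mathsf{KL}(\pi_\theta|p_\theta)\le2Mp\,e^{-\sqrt L/\lambda}+C\varepsilon p+C\lambda\rho p.$$

Since $e^{-\sqrt L/\lambda}\le\lambda/\sqrt L$, the lemma follows. □

Choose the constant in (3) so that $\mathsf{KL}(\pi_\theta|p_\theta)+6\eta p\le p\delta$ for all $\theta$. From $\mathsf{KL}(Q|p_\theta)=\mathsf{KL}(Q|\nu)+Q(\Phi_\theta)+\log Z_\theta$ we obtain

$$\ell(\theta)-\ell(u)+\mathsf{KL}(\pi_\theta|p_u)=(P_\star-\pi_\theta)(\Phi_\theta-\Phi_u)+\mathsf{KL}(\pi_\theta|p_\theta).\tag{9}$$

For an exponential family with matched moments, this reduces to the Pythagorean identity used by Nijkamp et al. (2019).

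We bound the right side by the regret argument of Zinkevich (2003). Projection is nonexpansive and $\|\hat g_k\|_2\le2\bar G$, so

$$2\gamma\langle\hat g_k,\theta^{(k-1)}-u\rangle\le\|\theta^{(k-1)}-u\|_2^2-\|\theta^{(k)}-u\|_2^2+4\gamma^2\bar G^2.$$

Summing over $k$ and taking expectations,

$$\mathbb E\left\langle(P_n-\pi_{\hat\theta})(G_{\hat\theta}),\hat\theta-u\right\rangle\le2Mp/\sqrt T.$$

By (1), it follows that $\mathbb E\,(P_n-\pi_{\hat\theta})(\Phi_{\hat\theta}-\Phi_u)\le2Mp/\sqrt T+2\eta p$. Applying (1) twice at $\theta^{(0)}$ also gives

$$|\Phi_\theta-\Phi_u-\langle G_0,\theta-u\rangle|\le2\eta p.\tag{10}$$

Therefore $\mathbb E\,(P_\star-P_n)(\Phi_{\hat\theta}-\Phi_u)\le ps_n+4\eta p$. Inserting both bounds in (9) proves (4). □

### 7.2. Proof of Proposition 2.

The field $F(\theta)=(P_\star-\pi_\theta)(G_0)$ is continuous, by dominated convergence. By Brouwer's theorem, some $\theta^\circ$ equals the projection of $\theta^\circ-F(\theta^\circ)$ on $\Theta$. Equivalently,

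$$\langle F(\theta^\circ),\theta^\circ-u'\rangle\le0\qquad\text{for all }u'\in\Theta.\tag{11}$$

By (9) and (10), for every $u\in\Theta$,

$$\ell(\theta^\circ)-\ell(u)\le\langle F(\theta^\circ),\theta^\circ-u\rangle+p\delta.$$

Combining this with (11) at $u'=u-w$ gives (5). Taking $u'=u$ gives $\ell(\theta^\circ)\le\min\ell+p\delta$. Under the boundary condition, $\theta^\circ$ is therefore interior, and (11) forces $F(\theta^\circ)=0$. □

### 7.3. Proof of Theorem 3.

We begin by extracting a subgraph on which small sets expand. The second half of the proof is the discrete Cheeger argument of Dodziuk (1984).

**Lemma 8.** *Let $\Gamma'$ have $p$ vertices and degrees at most $\Delta$, and let $1\le\kappa<K_{\Gamma'}(\varepsilon')$. There is an induced subgraph $H$ with $|H|\ge\varepsilon'p/\Delta$ vertices such that every $f\in\mathbb R^H$ with at most $\kappa$ nonzero entries satisfies*

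$$\sum_{uv\in E(H)}(f_u-f_v)^2\ge\frac{\varepsilon'^2}{8\Delta}\|f\|_2^2.\tag{12}$$

*In particular, every component of $H$ has more than $\kappa$ vertices.*

*Proof.* As long as possible, remove a nonempty set $F$ of at most $\kappa$ vertices that has fewer than $\varepsilon'|F|/2$ edges to the other remaining vertices. Let $H$ be what remains. At most $\varepsilon'p/2$ edges have been cut. Deleting these and all edges of $H$ leaves components of size at most $\kappa$. Hence $\varepsilon'p/2+\Delta|H|/2>\varepsilon'p$, which is the size bound.

Every set $F\subset H$ of size at most $\kappa$ has at least $\varepsilon'|F|/2$ boundary edges in $H$. Apply this to the level sets of $f^2$, and then use Cauchy–Schwarz:

$$\frac{\varepsilon'}2\|f\|_2^2\le\sum_{uv\in E(H)}|f_u^2-f_v^2|\le\Big(\sum_{uv\in E(H)}(f_u-f_v)^2\Big)^{1/2}\sqrt{2\Delta}\,\|f\|_2.$$

This is (12). The indicator of a component of size at most $\kappa$ would violate it. □

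Fix the constants

$$c=\frac1{192A},\qquad m=\lceil8/c\rceil,\qquad r=\lceil128\Delta^2\varepsilon^{-2}\log m\rceil,\qquad K_0=mD+1.$$

A further constant $a\ge2$ is chosen in Step 4. Let $K=K_\Gamma(\varepsilon)\ge K_0$ and $L\le e^K$.

*Step 1: choice of scale.* We distinguish two cases.

(i) Suppose $K_\Gamma(\varepsilon/2)\le e^K$. Delete at most $\varepsilon p/2$ edges to obtain a graph $\Gamma'$ with components of size at most $e^K$. By the definition of $K$, we have $K_{\Gamma'}(\varepsilon/2)\ge K$. Set $\kappa=K-1$.

(ii) Otherwise, set $\Gamma'=\Gamma$ and $\kappa=K_\Gamma(\varepsilon/2)-1$. Then $L\le\kappa$.

In both cases $\kappa\ge mD$, and Lemma 8 applies with $\varepsilon'=\varepsilon/2$. It gives a subgraph $H$ with $|H|\ge\varepsilon p/(2\Delta)$. From now on, distances are measured in $H$. Put

$$b=\lfloor\kappa/(mD)\rfloor\ge\kappa/(2mD),\qquad k=mb\le\kappa.$$

A *path* is a sequence of $k$ vertices of $H$, with repetitions allowed, in which consecutive vertices are at distance at most $r$. For a path $\omega$, let $\Omega(\omega)$ be the set of vertices within distance $rL$ of it. This set has at most $e^{\kappa+1}$ elements in case (i), and at most $kD^\kappa$ in case (ii). So in both cases

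$$(L+1)\,|\Omega(\omega)|\le C_1^\kappa,\tag{13}$$

where $C_1$ depends only on $D$.

*Step 2: the model.* Let $\mathcal L$ be the graph Laplacian of $H$. The matrix $P=I-\mathcal L/(2\Delta)$ is symmetric and stochastic, with spectrum in $[0,1]$. Put $J=P^r$. If $f$ has at most $\kappa$ nonzero entries, (12) gives

$$\|Pf\|_2^2\le\langle f,Pf\rangle\le\left(1-\frac{\varepsilon^2}{64\Delta^2}\right)\|f\|_2^2.$$

If $|F|=b$, each vector $P^i\mathbf 1_F$ with $i\le r$ has at most $bD\le\kappa$ nonzero entries. By the choice of $r$,

$$\|J\mathbf 1_F\|_2^2\le b/m^2.\tag{14}$$

Fix a smooth function $s:\mathbb R\to[0,1]$ with $s=0$ on $(-\infty,1]$, $s=1$ on $[2,\infty)$ and $0\le s'\le2$. For $v\in H$, let $S_v(x)=s(x_v/a)$. Define

$$\Psi=\sum_{v\in H}S_v\,(JS)_v,\qquad\Phi_\theta=-\theta a^2\Psi,\qquad\Theta=[0,24],\qquad\theta_\star=12.$$

This family satisfies H1 with range $r$, and with $M$ a constant multiple of $a^2$. For $v\in H$ and $\theta\in\Theta$,

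$$|\partial_v\Phi_\theta(x)|=2\theta a\,s'(x_v/a)\,(JS(x))_v\le96a\,(JS(x))_v.\tag{15}$$

*Step 3: a deterministic invariant.* For $g\in[0,1]^H$, let $\|g\|_*$ be the largest sum of $g$ over the distinct vertices of a path. This functional is sublinear. Call $v$ *noisy at time $j$* if $U_{j,v}>a/2$.

**Claim.** *Suppose that at each time $j\le L$, every path contains fewer than $b$ distinct noisy vertices. Then $\|S(X_j)\|_*\le2b$ for all $j\le L$, for any values $\theta_i\in\Theta$.*

The mechanism is akin to the decoding of expander codes (Sipser and Spielman (1996)): a set of excited vertices can be sustained only by a much larger one.

We argue by induction on $j$. Set $g=A^{-1}\sum_{i<j}|\alpha_{ji}|S(X_i)$, so that $g=0$ when $j=0$. Then $g\in[0,1]^H$, and $\|g\|_*\le2b$ by the induction hypothesis. By (6) and (15),

$$X_{j,v}\le U_{j,v}+96aA\,(Jg)_v.$$

If $S_v(X_j)>0$, then $X_{j,v}>a$, so either $v$ is noisy or $(Jg)_v>c$. It therefore suffices to show that no path contains $b$ distinct vertices with $(Jg)_v>c$.

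Suppose that a path contains such a set $F$, and put $\mu=J\mathbf 1_F$. Then $\sum_v\mu_v=b$ and $\langle\mu,g\rangle>cb$. By (14),

$$\sum_{v:\ \mu_v>1/m}\mu_v\le m\|\mu\|_2^2\le b/m.$$

The weights $w_v=m\mu_v\mathbf 1\{\mu_v\le1/m\}$ lie in $[0,1]$, sum to at most $k$, and vanish outside the $r$-neighborhood of $F$. They satisfy

$$\langle w,g\rangle>mcb-b\ge7b.$$

Let $F'$ consist of the $k$ vertices of that neighborhood with the largest values of $g$, or the whole neighborhood if it has fewer. Then $\sum_{v\in F'}g_v\ge\langle w,g\rangle>7b$.

For each vertex of $F'$, insert in the path a detour from a nearby vertex of $F$ to that vertex and back. The resulting sequence has at most $3k$ entries, so three paths cover it. Hence $\sum_{v\in F'}g_v\le3\|g\|_*\le6b$. This contradiction proves the claim.

*Step 4: the sampler.* Fix a path $\omega$, and freeze the $\theta_i$ at their realized values. Since $\partial_v\Phi_\theta$ involves only coordinates within distance $r$ of $v$, the values of $X_L$ on $\omega$ are unchanged if we replace $U_{j,v}$ by $0$ for all $j$ and all $v\notin\Omega(\omega)$. We apply the claim to this modified system.

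Only paths that meet $\Omega(\omega)$ can now contain noisy vertices. There are at most $|\Omega(\omega)|kD^k$ such paths. At a given time, vertices are noisy independently, each with probability at most $e^{-a^2/(8A)}$. By (13), the hypothesis of the claim fails with probability at most

$$C_1^\kappa\,k\,(2D)^k\,e^{-ba^2/(8A)}\le\left(4DC_1\,e^{-a^2/(16AmD)}\right)^\kappa.$$

Choose $a\ge2$, depending only on $(\Delta,\varepsilon,A)$, so that the quantity in parentheses is at most $1/m$. Then the expected sum of $S_v(X_L)$ over the distinct vertices of $\omega$ is at most $2b+k/m=3b$.

A component of $H$ with $q$ vertices has $q>\kappa\ge k$. A traversal of a spanning tree has fewer than $2q$ entries, so at most $3q/k$ paths cover the component. Since $\Psi\le\sum_vS_v$, we conclude that

$$\pi(\Psi)\le\sum_{v\in H}\pi(S_v)\le\frac{9|H|}m\le\frac{|H|}4.\tag{16}$$

*Step 5: the data.* If $x_v\ge2a$ for all $v\in H$, then $\Psi(x)=|H|$. For $a\ge2$, a standard Gaussian exceeds $2a$ with probability at least $e^{-3a^2}$. Thus $\log Z_{12}\ge9a^2|H|$. On the other hand, $\log Z_{12}=12a^2P_\star(\Psi)-\mathsf{KL}(P_\star|\nu)$. Therefore

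$$\sum_{v\in H}P_\star(S_v)\ge P_\star(\Psi)\ge\tfrac34|H|.$$

Comparing with (16), we get

$$\mathsf d_0(\pi,P_\star)\ge\tfrac12a^2|H|,\qquad\mathsf{KL}(\pi|P_\star)\ge\log Z_{12}-12a^2\pi(\Psi)\ge6a^2|H|.$$

Finally, $|S_v(x)-S_v(x')|\le\min(|x_v-x_v'|,1)$, so $\mathsf W(\pi,P_\star)\ge|H|/(2p)$. As $|H|\ge\varepsilon p/(2\Delta)$, the theorem follows. □

### 7.4. Proof of Proposition 5.

We use a finite form of the spectral bound for functions of independent variables, as in Lyons and Nazarov (2011) and Backhausz et al. (2015). Take $H$ from Lemma 8, applied to $\Gamma$ with $\varepsilon'=\varepsilon$ and size bound $K_\Gamma(\varepsilon)-1$. Put $C_1=8\Delta/\varepsilon^2$, $C_2=2C_1+4$ and $\beta=4C_2$. Let $P_\star$ have coupling $\beta$ on $E(H)$ and all other parameters zero. Write $t_v=t(x_v)$ and

$$y=\sum_{uv\in E(H)}(1-t_ut_v).$$

By symmetry, $P_\star(t_v)=0$. The event that $x_v\ge1$ on all of $H$ has $\nu$-probability at least $e^{-2|H|}$, and $y=0$ there. As in Step 5 above, it follows that $P_\star(y)\le2|H|/\beta$.

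Let $\pi$ be $\kappa$-local, and reveal its inputs one at a time. This writes $(t_v-\pi(t_v))_{v\in H}$ as a sum of martingale differences, each with at most $\kappa$ nonzero entries. Applying (12) to each of them and using orthogonality,

$$\sum_{v\in H}\operatorname{Var}_\pi(t_v)\le C_1\sum_{uv\in E(H)}\operatorname{Var}_\pi(t_u-t_v)\le2C_1\pi(y).$$

Each $v\in H$ has a neighbor $u\in H$, and $1-t_v^2\le2(1-t_ut_v)$. So $\sum_{v\in H}(1-t_v^2)\le4y$. Hence

$$\begin{aligned}|H|&=\sum_{v\in H}\left[\pi(1-t_v^2)+\operatorname{Var}_\pi(t_v)+\pi(t_v)^2\right]\\&\le C_2\,\pi(y)+\sum_{v\in H}|\pi(t_v)|\le\frac{|H|}2+C_2\|\pi(G_0)-P_\star(G_0)\|_1.\end{aligned}$$

The result holds with $c=\varepsilon/(2\Delta C_2)$. □

### 7.5. Proof of Theorem 6.

Here $C_0$ depends only on $r_0$ and $\sup|\psi|$, and may change from line to line. Let $h$ be a power of two, and let $N\ge h+2r_0$.

Let $f$ be the density of the marginal of $P_\star$ on $\Lambda$, relative to the standard Gaussian. It does not depend on $N$, and $\log f$ is a continuous function of $\tanh x_\Lambda$ on $[-1,1]^\Lambda$. Choose $d$, $R$ and $u\in\Theta$ such that

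$$\sup_x\Big|\sum_{i\le d}u_ig_i(\tanh x_\Lambda)+h^{-2}\log f(x_\Lambda)\Big|\le1/h.$$

The model satisfies H1 with $\eta=0$, and with $r,M$ independent of $N$. For each $\varepsilon$, the number $K_\Gamma(\varepsilon)$ is bounded in $N$. Under $P_\star$, the vector $G_0$ is a sum of $p$ bounded terms with finite range of dependence, so $s_1=O(p^{-1/2})$. We can therefore choose $\varepsilon$, and then $L$ and $T$, so that the right side of (4) is at most $1/h$ for all large $N$. Since $\ell(u)-\ell(\hat\theta)\le\mathsf{KL}(P_\star|p_u)$, this yields

$$\mathbb E\,\mathsf{KL}(\pi_{\hat\theta}|p_u)\le\mathsf{KL}(P_\star|p_u)+p/h.\tag{17}$$

For $z\in\Lambda$, tile the torus by the translates of $z+\Lambda$ under $h\mathbb Z^2$. Let $q_z$ be the product of the marginals of $P_\star$ on these squares. Then

$$h^{-2}\sum_{z\in\Lambda}\log\frac{\mathrm dq_z}{\mathrm d\nu}(x)=h^{-2}\sum_{v\in V}\log f(x_{v+\Lambda}),$$

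which is within $p/h$ of $-\Phi_u(x)$. So, for any $Q$ with $\mathsf{KL}(Q|\nu)<\infty$, the average over $z$ of $\mathsf{KL}(Q|q_z)$ is within $p/h$ of $\mathsf{KL}(Q|p_u)-\log Z_u$. By (17),

$$h^{-2}\sum_z\mathbb E\,\mathsf{KL}(\pi_{\hat\theta}|q_z)\le h^{-2}\sum_z\mathsf{KL}(P_\star|q_z)+3p/h.\tag{18}$$

Let $V_z$ be the set of pixels within $\ell^\infty$-distance $r_0$ of a different square. It has at most $C_0p/h$ elements. Outside $V_z$, the laws $P_\star$ and $q_z$ have the same marginal, because the interiors of the squares use disjoint inputs. Under either law, the conditional log-density on $V_z$ relative to the Gaussian is at most $|V_z|\sup|\psi|$ in absolute value. Thus

$$\mathsf{KL}(P_\star|q_z)\le C_0p/h,\qquad\mathsf W(P_\star,q_z)\le C_0/h.\tag{19}$$

It remains to pass from entropy to transport with a constant that does not depend on $h$. A sample from $q_z$ is a function of at most $C_0p$ independent inputs, each affecting at most $(2r_0+1)^2$ pixels. Let $\varphi$ be $1$-Lipschitz for the cost that defines $\mathsf W$. The bounded differences inequality (Boucheron et al. (2013), Chapter 6) gives

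$$\log q_z\left(e^{\lambda(\varphi-q_z(\varphi))}\right)\le C_0\lambda^2/p\qquad\text{for all }\lambda\in\mathbb R.$$

The variational formula for entropy and Kantorovich duality then give, as in Bobkov and Götze (1999),

$$\mathsf W(Q,q_z)^2\le C_0\,\mathsf{KL}(Q|q_z)/p\qquad\text{for all }Q.$$

Combining this with (18), (19), the triangle inequality and Jensen's inequality, we obtain $\mathbb E\,\mathsf W(\pi_{\hat\theta},P_\star)\le C_0h^{-1/2}$. It suffices to take $h\ge(C_0/\tau)^2$. □
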